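# The Failure of Root-n Inference After Imputation Through Regression Trees and Random Forests, With or Without Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two routes to confidence intervals have been proposed for survey data imputed by random forests: a cross-validated variance estimator, and debiasing through estimated response probabilities. We prove that both can fail with a linear imputation model, logistic nonresponse and only four predictors. Take any smooth, strictly monotone additive model with $s\geq3$ continuous predictors, and add the indicator of a subpopulation whose relative size is of order $n^{-a}$, where $2/(s+2)<a<1/2$. For most values of a parameter describing this subpopulation, every estimator in a broad class built from CART trees has an error of order at least $n^{-a}$, and the coverage of the usual intervals tends to zero. The class contains the cross-fitted doubly robust estimator, and all node sizes and depths are allowed. The exponent $2/(s+2)$ is sharp. A categorical predictor with many levels can make the same estimators inconsistent. With enough predictors, drawing two or more candidate variables at random at each split does not restore validity.

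**Key words:** Imputation; Item nonresponse; Regression trees; Random forest; Double machine learning; Variance estimation.

## 1 Introduction

Random forests (Breiman, 2001) have become a standard way to predict a variable without specifying a parametric model. This makes them attractive for treating item nonresponse: a forest is fitted on the respondents, and its predictions replace the missing values. A statistical office must also report the precision of its estimates. It therefore needs to know whether the resulting estimator of a mean has an error of order $n^{-1/2}$.

Dagdoug, Goga and Haziza (2025) established the mean square consistency of tree and forest imputed estimators under additive models. They proposed a cross-validated variance estimator, supported it by simulation, and asked for a version applicable to any learner. Dagdoug and Haziza (2026) explained why imputed estimators may converge too slowly. Following Chernozhukov et al. (2018), they turned to a cross-fitted doubly robust estimator, whose intervals are valid when two consistent fits have errors with product $o(n^{-1/2})$. Efficiency is also known for imputation with a regression adjustment (Lin and Han, 2022) or a least squares sieve (Han and Ding, 2026). These results leave open whether Breiman's forests, suitably tuned, deliver valid intervals.

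Existing lower bounds for trees concern prediction. Tan, Agarwal and Yu (2022) obtained the bound $n^{-2/(s+2)}$ for the risk of a single honest tree in additive models. Tan, Klusowski and Balasubramanian (2024) showed that greedy trees miss pure interactions in high dimension, and Cattaneo, Klusowski and Yu (2025) established slow uniform rates. Poor prediction need not spoil the estimation of a mean, because errors may cancel. For instance, matching on one covariate is inconsistent for the regression function but root-$n$ consistent for the mean (Abadie and Imbens, 2006). The bounds of Balakrishnan, Kennedy and Wasserman (2023) do not settle the matter either, since they choose the true model after the fitted functions have been fixed.

In this paper, we give a negative answer and find the exact exponent of the failure. To our knowledge, this is the first proof that double machine learning with Breiman's forests is not uniformly valid in a linear-logistic model of fixed dimension, whatever the node size and depth. The trees need not be honest or balanced.

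The mechanism is as follows. In a large node, a split on a rare indicator loses to a split on a continuous predictor. By the time the indicator could win, most nodes contain no member of the subpopulation. This is a form of the data fragmentation discussed by Pagallo and Haussler (1990), and its effect resembles the confounding induced by regularization (Belloni, Chernozhukov and Hansen, 2014; Hahn, Murray and Carvalho, 2020).

The main difficulty is that the lower levels of a tree fit noise, and their unknown bias could cancel the effect of interest. We avoid computing that bias. We show that the estimator is centred at a polynomial of bounded degree in a parameter $\theta$, whereas the target contains a term in $1/\theta$. This adapts a device from the estimation of functionals of discrete distributions (Wu and Yang, 2016; Zeng et al., 2024). To handle all trees at once, we use a volume version of the potential nearest neighbours of Lin and Jeon (2006).

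Section 2 describes the estimators and the model. Section 3 studies the trees, and Section 4 contains the main results. Sections 5 and 6 draw the consequences for variance estimation and for the hyper-parameters, and Section 7 concludes. The proofs are in the Appendix.

## 2 The setup

Let $U=\{1,\ldots,N\}$ and $\mu:=N^{-1}\sum_{k\in U}y_k$. Unit $k$ has predictors $\mathbf x_k\in\mathbb R^p$, a survey value $y_k\in[0,1]$ and a response indicator $r_k$. These triples are i.i.d., with a law that may depend on $n$. The data are missing at random, and we write
$$m(\mathbf x):=\mathbb E(y\mid\mathbf x),\qquad q(\mathbf x):=\mathbb P(r=1\mid\mathbf x).$$
A sample $S$ of size $n\to\infty$ is selected by simple random sampling without replacement. The sampling fraction is arbitrary, so $N=n$ is allowed.

Given forests $\widehat m$ and $\widehat q$, the imputed and doubly robust estimators are
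$$\widehat\mu_{rf}:=\frac1n\sum_{k\in S}\{r_ky_k+(1-r_k)\widehat m(\mathbf x_k)\},$$
$$\widehat\mu_{dr}:=\frac1n\sum_{k\in S}\left[\widehat m(\mathbf x_k)+\frac{r_k\{y_k-\widehat m(\mathbf x_k)\}}{\max\{\widehat q(\mathbf x_k),q_*\}}\right],$$
where $q_*>0$ is a constant. In the cross-fitted version, $S$ is divided at random into a fixed number of equal folds, and the forests used for unit $k$ are fitted outside its fold.

We start from a fixed reference law for a triple $(\mathbf u,y^\circ,r)$.

**(H1)** The reference law satisfies the following conditions.

a) The vector $\mathbf u$ has a positive Lipschitz density on $[0,1]^s$. Given $\mathbf u$, the variable $y^\circ\in[0,1]$ is independent of $r$.

b) Let $m_0(\mathbf u):=\mathbb E(y^\circ\mid\mathbf u)$ and $q_0(\mathbf u):=\mathbb P(r=1\mid\mathbf u)$. Each of $m_0$ and $\operatorname{logit}q_0$ has the form $\sum_{j=1}^sg_j(u_j)$, where the $g_j$ have continuous derivatives that do not vanish on $[0,1]$.

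c) The error $e:=y^\circ-m_0(\mathbf u)$ has constant conditional variance $\sigma^2>0$.

We now add a binary predictor $z$, so that $\mathbf x=(\mathbf u,z)$ and $p=s+1$. For $\varepsilon\in(0,1/4]$ and $\theta\in[1,2]$, let
$$\mathbb P(z=1\mid\mathbf u,y^\circ,r)=\begin{cases}\varepsilon(\theta+e)&\text{if }r=1,\\ 3\varepsilon&\text{if }r=0.\end{cases}\tag{1}$$
For a respondent, set $y=y^\circ$. For a nonrespondent, draw $y$ from its conditional law among respondents with the same $\mathbf x$. The resulting law, denoted by $\mathbb P_\theta$, is missing at random. Bayes' formula gives
$$m(\mathbf u,1)=m_0(\mathbf u)+\frac{\sigma^2}{\theta},\qquad m(\mathbf u,0)=m_0(\mathbf u)-\frac{\varepsilon\sigma^2}{1-\varepsilon\theta},\tag{2}$$
$$\operatorname{logit}q(\mathbf u,z)=\operatorname{logit}q_0(\mathbf u)+z\log\frac\theta3+(1-z)\log\frac{1-\varepsilon\theta}{1-3\varepsilon}.\tag{3}$$
Averaging (2) over the nonrespondents yields
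$$\mathbb E_\theta(y)=\alpha+\frac{\rho\,\varepsilon}{\theta}+\mathcal O(\varepsilon^2),\tag{4}$$
where $\rho:=3\sigma^2\mathbb P(r=0)>0$ and $\alpha:=\mathbb E\,m_0(\mathbf u)-\rho\varepsilon/3$ do not depend on $\theta$.

Thus $\{z=1\}$ is a small subpopulation with a higher mean and a lower response rate. The errors have different laws in the two classes. Both $m$ and $\operatorname{logit}q$ remain additive, and $q$ stays bounded away from 0 and 1.

**Example 2.1.** Let $\mathbf u$ be uniform, and put $\bar u:=s^{-1}\sum_ju_j$. Take $\operatorname{logit}q_0=\bar u$ and $y^\circ=1/4+\bar u/2+e$, with $e$ independent of $\mathbf u$ and uniform on $[-1/4,1/4]$. Under $\mathbb P_\theta$, the imputation model is linear and the response model is logistic.

In this example, linear regression imputation has error $\mathcal O_{\mathbb P}(n^{-1/2})$ whenever $\varepsilon=n^{-a}$ with $0<a<1$. Indeed, it is conditionally unbiased, and its respondent weights have minimal Euclidean norm among those reproducing the nonrespondents' totals of $(1,\mathbf u,z)$. Weights that are bounded in probability achieve this: take the ratio of nonrespondents to respondents in each class, plus a linear function of $\mathbf u$ centred within the class.

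## 3 Regression trees and small subpopulations

An *outcome tree* is trained on respondents, with label $y$. A *response tree* is trained on respondents and nonrespondents, with label $r$. Both are grown by the CART algorithm.

A node has the form $A=R\times Z$, where $R\subseteq[0,1]^s$ is a box and $Z\subseteq\{0,1\}$. By its volume and its sides we mean those of $R$. Let $\#A$ be its number of training units, counted with multiplicity, and let $\bar y_A$ be their mean label. The gain of a split into $A_1$ and $A_2$ is
$$\widehat G:=\frac{\#A_1\,\#A_2}{\#A}\,(\bar y_{A_1}-\bar y_{A_2})^2,$$
with $\widehat G:=0$ if a child is empty. For binary labels, this is equivalent to the Gini criterion.

At each node, $p_0$ of the $p$ predictors are drawn uniformly as candidates. A split is admissible if both children contain at least $n_0\geq1$ units. The admissible candidate split with the largest gain is selected, with ties broken at random or in a fixed order. The node is terminal if there is no such split, or if a stopping rule based on its depth, its size and its largest gain says so. The random draws are attached independently to the positions in the tree. Both $n_0$ and the stopping rule may vary arbitrarily with $n$ and between trees.

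**(H2)** For some constant $\lambda>0$, there are at most $n^{1/\lambda}$ trees. Each uses a subset of $S$ of size at least $\lambda n$, chosen independently of the data and restricted to the respondents for an outcome tree. The tree is grown on a resample of this set, drawn with or without replacement, whose relative size is a prespecified number in $[\lambda,1]$.

Assumption (H2) covers a single tree, the bootstrap, subsampling at a fixed rate and cross-fitting. Our first result shows that the trees ignore $z$ until the nodes are small.

**Proposition 3.1.** *Assume (H1), (H2) and $p_0=p$. Let $\varepsilon=n^{-a}$ and $2/(s+2)<b<a<1$. For large $n$ and all $\theta$, with probability at least $1-1/n$, no tree splits on $z$ at a node of volume greater than $n^{b-1}$.*

This happens even though the trees, when well tuned, attain the usual rate for Lipschitz regression up to a logarithmic factor. Put
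$$h_n:=(\log^2n/n)^{1/(s+2)}.$$

**Result 3.1.** *Assume (H1) and (H2). Take $p_0=p$ and $n_0=1$, and split a node if and only if its largest gain exceeds $\log^2n$. There is a constant $C$ such that, for large $n$ and all $\varepsilon$ and $\theta$, with probability at least $1-1/n$,*
$$\int(\widehat m-m)^2\,d\mathbb P_\theta+\int(\widehat q-q)^2\,d\mathbb P_\theta\leq Ch_n^2.$$

Polynomial rates under impurity decrease conditions were obtained by Chi et al. (2022). We need the exact exponent here in order to match our lower bound.

## 4 From trees to imputed estimators

### 4.1 A lower bound for forest-based estimators

Let $D_0$ consist of the sample data with $z$ deleted, $\{(\mathbf u_k,r_k,r_ky_k);k\in S\}$, together with all external randomization. Let $L_k$ record, for each tree, which sampled units fall in the same terminal node as unit $k$.

**Definition 4.1.** An estimator is *forest-based* if it can be written as
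$$\widehat\mu=\frac1n\sum_{k\in S}\psi_k(D_0,z_k,L_k),$$
where the $\psi_k$ are arbitrary functions, not involving $\theta$, bounded in absolute value by some $M_n=n^{o(1)}$.

Every tree prediction at $\mathbf x_k$ is a function of $(D_0,L_k)$. Hence $\widehat\mu_{rf}$ and $\widehat\mu_{dr}$ are forest-based, with or without cross-fitting. So are their out-of-bag and honest versions, truncated inverse probability weighting, and imputation by donors drawn from the terminal nodes. The use of $D_0$ is unrestricted, and the estimator may even know the reference law.

**Result 4.1.** *Assume (H1), (H2), $p_0=p$ and $s\geq3$. Let $\varepsilon=n^{-a}$, where*
$$\frac2{s+2}<a<\frac12.$$
*Then, for every sequence of forest-based estimators and every sequence $\eta_n\to0$,*
$$\lim_{n\to\infty}\int_1^2\mathbb P_\theta\left(|\widehat\mu-\mu|\leq\eta_nn^{-a}\right)d\theta=0.\tag{5}$$

Thus, outside a set of values of $\theta$ whose measure tends to zero, $\sqrt n\,|\widehat\mu-\mu|$ diverges in probability at a polynomial rate. By (4), $n^{-a}$ is also the order of the bias incurred by omitting $z$ altogether. Yet the subpopulation has of order $n^{1-a}\gg\sqrt n$ respondents.

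The subpopulations concerned need not be very small. Ignoring constants, for $n=10{,}000$ and $s=5$ the range is from 1% to 7% of the population. The result also applies to the doubly robust estimator of an average treatment effect: take $r$ as the treatment and let the untreated outcome be zero.

### 4.2 Sharpness of the exponent

Let $\widehat\mu_{or}$ be the oracle version of $\widehat\mu_{dr}$, computed with the true $m$ and $q$.

**Corollary 4.1.** *Let $\widehat\mu_{dr}$ be cross-fitted with the trees of Result 3.1, and let $q_*\leq\inf q$. Then, uniformly in $\varepsilon$ and $\theta$,*
$$\widehat\mu_{dr}-\widehat\mu_{or}=\mathcal O_{\mathbb P}\left(h_n^2+h_nn^{-1/2}\right).$$

For $s\geq3$, the best worst-case rate of a forest-based estimator with $p_0=p$ over the family (1) is therefore $n^{-2/(s+2)+o(1)}$. For $s=1$, the debiased estimator is equivalent to the oracle. For $s=2$, its error is $\mathcal O_{\mathbb P}(n^{-1/2}\log n)$. An unavoidable polynomial loss thus begins at exactly three continuous predictors.

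### 4.3 Many small subpopulations

The errors made on different subpopulations can accumulate. Replace $z$ by a categorical predictor with $2L$ levels $(i,t)$, where $1\leq i\leq L$ and $t=\pm1$, coded by one indicator per level. Fix $\omega\in\{-1,1\}^L$ and $\varsigma\in\{-1,1\}$. Each unit draws $i$ uniformly, and then draws $t$ with probability
$$\frac{1+t\omega_ie}{2}\quad\text{if }r=1,\qquad\frac{1+\varsigma t\omega_i/2}{2}\quad\text{if }r=0.$$
Define $y$ as in Section 2. Then
$$m=m_0+\sigma^2t\omega_i,\qquad\operatorname{logit}q=\operatorname{logit}q_0-\log(1+\varsigma t\omega_i/2),$$
so that both models are again additive.

**Result 4.2.** *Assume (H1), (H2), $p_0=p$ and $s\geq3$. Let $L=\lceil n^a\rceil$, where $4/(s+2)<a<1$. Every sequence of forest-based estimators satisfies*
$$\liminf_{n\to\infty}\ \max_{\omega,\varsigma}\ |\mathbb E_{\omega,\varsigma}(\widehat\mu-\mu)|\geq\frac{\sigma^2\,\mathbb P(r=0)}2.$$

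In particular, neither $\widehat\mu_{rf}$ nor $\widehat\mu_{dr}$ is uniformly consistent over these models. When $m_0$ is linear, regression imputation remains root-$n$ consistent, by the argument following Example 2.1. There is no conflict with Dagdoug, Goga and Haziza (2025), since the total variation of $m$ now grows polynomially.

## 5 Variance estimation

No variance estimator of roughly the usual order can repair the intervals.

**Corollary 5.1.** *Under the conditions of Result 4.1, suppose that $\sup_\theta\mathbb P_\theta(\widehat V>n^{-1+\delta})\to0$ for some $\delta<1-2a$. Then*
$$\lim_{n\to\infty}\int_1^2\mathbb P_\theta\left(|\widehat\mu-\mu|\leq1.96\,\widehat V^{1/2}\right)d\theta=0.$$
*The condition holds for the naive, linearized and cross-validated variance estimators of Dagdoug, Goga and Haziza (2025). It also holds for the usual variance estimator of $\widehat\mu_{dr}$, based on the sample variance of its summands.*

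This limits what a generic variance estimator for machine learning imputation can achieve. When applied to forests in these models, it must either be polynomially larger than $1/n$ with non-vanishing probability or produce intervals whose average coverage tends to zero.

## 6 Choice of hyper-parameters

### 6.1 Choice of $n_0$ and of the number of trees

Dagdoug, Goga and Haziza (2025) recommend many trees and values of $n_0$ between 5 and 15. Result 4.1 covers these choices, as well as every other sequence of node sizes and depths. By a union bound, it also covers any data-driven selection among a fixed number of tuning sequences.

### 6.2 Choice of $p_0$

The same authors recommend that the predictors related to the response indicator be candidates at every split. In our model, this means $p_0=p$, which is the case treated above. Smaller values of $p_0$ give $z$ fewer competitors, but this does not remove the problem.

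**Result 6.1.** *There is an absolute constant $C_0$ with the following property. Consider Example 2.1 under (H2), with $\varepsilon=n^{-a}$ and $C_0/s<a<1/2$. Then (5) holds for $\widehat\mu_{rf}$ and $\widehat\mu_{dr}$, for all values $p_0\in\{2,\ldots,p\}$ in the two forests.*

This includes the defaults $p_0=\lfloor\sqrt p\rfloor$ and $p_0=\lfloor p/3\rfloor$. By taking $s$ large but fixed, the exponent $a$ can be made arbitrarily small. We have not optimized $C_0$.

## 7 Final remarks

We have shown that greedy forests can fail to remove the nonresponse bias due to a single observed binary predict, and that debiasing with a second forest does not help. The proof indicates what a remedy must do: it must pool the members of a small subpopulation across distant nodes. Splitting on $z$ first, calibrating on $z$, or including $z$ in a regression adjustment all do so, and they fall outside our lower bounds.

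The results have some limits. They refute uniform validity, since the law changes with $n$, and we do not claim failure under a fixed law. The case $s=2$ is undecided by a logarithmic factor. Our construction does not address $p_0=1$, vanishing subsampling rates or global pruning. Whether the exponent $2/(s+2)$ persists for $p_0<p$ also remains open.

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74:235–267.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Belloni, A., Chernozhukov, V., and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies*, 81:608–650.

Breiman, L. (2001). Random forests. *Machine Learning*, 45:5–32.

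Cattaneo, M. D., Klusowski, J. M., and Yu, R. R. (2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68.

Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 50:3415–3438.

Dagdoug, M., Goga, C., and Haziza, D. (2025). Statistical inference in the presence of imputed survey data through regression trees and random forests. *Scandinavian Journal of Statistics*, 52.

Dagdoug, M. and Haziza, D. (2026). A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.

Hahn, P. R., Murray, J. S., and Carvalho, C. M. (2020). Bayesian regression tree models for causal inference. *Bayesian Analysis*, 15:965–1056.

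Han, F. and Ding, P. (2026). Imputation is all you need. arXiv:2609.38692.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability*, 16:305–312.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119:525–537.

Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, 101:578–590.

Lin, Z. and Han, F. (2022). On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424.

Pagallo, G. and Haussler, D. (1990). Boolean feature discovery in empirical learning. *Machine Learning*, 5:71–99.

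Tan, Y. S., Agarwal, A., and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626.

Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## A Appendix

Throughout, $n$ is large. The positive constants $c$ and $C$ may depend on the reference law, $\lambda$ and $q_*$, but not on $n$, $\varepsilon$, $\theta$, $n_0$ or the stopping rule.

### A.1 Empirical and population gains

For a given tree, let $\mathbb P_*$ be the law of a training unit. This is $\mathbb P_\theta(\cdot\mid r=1)$ for an outcome tree and $\mathbb P_\theta$ for a response tree. Let $n_*$ be the resample size. Outside an event of exponentially small probability, $cn\leq n_*\leq n$ for all trees.

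For $A=R\times Z$, put $w(A):=n_*\mathbb P_*(A)$, and let $y_A^*$ be the population mean of the label in $A$. The population gain $G$ of a split is defined like $\widehat G$, with $w$ and $y^*$ in place of $\#$ and $\bar y$. We write $\ell_1,\ldots,\ell_s$ for the sides of $A$, and $\ell$ for the longest.

**Lemma 1.** *With probability at least $1-1/n$, the following hold for all trees, all sets $A=R\times Z$ and all their splits:*

*i)* $|\#A-w(A)|\leq C\{\sqrt{w(A)\log n}+\log n\}$;

*ii)* $w(A)(\bar y_A-y_A^*)^2\leq C\log n$ *whenever* $\#A\geq1$;

*iii)* $|\widehat G^{1/2}-G^{1/2}|\leq C\sqrt{\log n}$.

*Proof.* First let $R$ have its corners on the grid of mesh $1/n$. Apply Bernstein's inequality to the training set, conditioning on the response indicators for an outcome tree. Apply it again to the resample given the training set. The second application is valid without replacement too, because moment generating functions of sums are then no larger than with replacement (Hoeffding, 1963, Theorem 4).

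This gives i), and the same bound for the centred sum of the labels. The failure probability can be made smaller than any given power of $n$ by increasing $C$. A union bound therefore covers all grid boxes and all trees. Any other box lies between two grid boxes whose masses $w$ differ by at most $C$. As the labels are nonnegative, both bounds extend to it.

Part ii) is trivial if $w(A)\leq C'\log n$. For larger $w(A)$, with $C'$ sufficiently large, it follows by taking the ratio of the two sums.

For iii), let $w_1\leq w_2$ be the masses of the children. A gain is at most the size of either child. Hence, if $w_1\leq C'\log n$, both gains are $\mathcal O(\log n)$. Otherwise, put $d:=\sqrt{\log n/w_1}$. The factor $w_1w_2/(w_1+w_2)\leq w_1$ is estimated with relative error $\mathcal O(d)$, and the difference of means with absolute error $\mathcal O(d)$. The square roots of the gains thus differ by $\mathcal O(d\sqrt{w_1})$. ■

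**Lemma 2.** *Every set $A=R\times Z$ of positive volume has the following properties.*

*i) Some split on a continuous predictor has $G\geq c\,w(A)\ell^2$ and gives mass at least $c\,w(A)$ to each child.*

*ii) A split dividing side $j$ in proportions $\tau$ and $1-\tau$ has $G\leq C\,w(A)\tau(1-\tau)\ell_j^2$.*

*Proof.* Condition $\mathbb P_*$ on $z\in Z$. By (H1) and (1), the density of $\mathbf u$ is then uniformly Lipschitz and lies between $c$ and $C$. By (2) and (3), the regression of the label on $\mathbf u$ is $\phi(g(\mathbf u))$. Here $g=\sum_jg_j$ with $c\leq|g_j'|\leq C$, and $c\leq\phi'\leq C$ on the range of $g$.

For i), we follow an argument of Klusowski and Tian (2024). Comparison with the uniform law on $R$ gives
$$\operatorname{Cov}_A\{\phi(g),g\}\geq c\operatorname{Var}_A(g)\geq c\ell^2.$$
On $R$, the function $g$ equals a constant plus $\sum_j\int g_j'(t)\mathbb 1_{u_j>t}\,dt$, each integral being over the corresponding side. Consequently, for some $j$ and $t$,
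$$|\operatorname{Cov}_A\{\phi(g),\mathbb 1_{u_j>t}\}|\geq c\ell.$$
Let $\pi:=\mathbb P_*(u_j>t\mid A)$. Since $\phi(g)$ varies by at most $C\ell$ on $R$, this covariance is at most $C\ell\min(\pi,1-\pi)$ in absolute value. Hence $\min(\pi,1-\pi)\geq c$. Finally, $G$ equals $w(A)$ times the squared covariance divided by $\pi(1-\pi)$.

For ii), write $G=w(A)\pi(1-\pi)(y^*_{A_1}-y^*_{A_2})^2$. The density bounds give $\pi(1-\pi)\leq C\tau(1-\tau)$. The conditional mean of the label given $\mathbf x\in A$ and $u_j=t$ is $C$-Lipschitz in $t$, so the two means differ by at most $C\ell_j$. ■

### A.2 Proof of Proposition 3.1

Work on the event of Lemma 1. Let $A=R\times\{0,1\}$ have volume greater than $n^{b-1}$, so that $\ell\geq n^{(b-1)/s}$. Since $a>b>2(1-b)/s$,
$$w(A)\ell^2\geq cn^{b-2(1-b)/s}\gg\log n\qquad\text{and}\qquad\varepsilon=o(\ell^2).$$
The number $F$ of training units of $A$ with $z=1$ therefore satisfies
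$$F\leq C\{\varepsilon w(A)+\log n\}=o\{w(A)\ell^2\}.\tag{6}$$
The split on $z$ has gain at most $F$, and it is admissible only if $n_0\leq F$. The split given by Lemma 2 i) has empirical gain at least $c\,w(A)\ell^2>F$, and leaves at least $c\,w(A)>F$ units in each child. Whenever the split on $z$ is admissible, a strictly better split is thus admissible as well. ■

### A.3 Proof of Result 3.1 and Corollary 4.1

Work on the event of Lemma 1. By its part iii), every split that is performed has $G\geq\frac12\log^2n$, and has at least a quarter of the population gain of any other split of the same node.

Suppose such a split divides side $j$ in proportions $\tau$ and $1-\tau$. Lemma 2 gives
$$\tau(1-\tau)\ell_j^2\geq c\ell^2\qquad\text{and}\qquad\log^2n\leq Cn\ell^{s+2}.$$
Both new sides therefore have length at least $c\ell\geq ch_n$. Hence all sides of all terminal nodes are at least $ch_n$, and there are at most $Ch_n^{-s}$ terminal nodes.

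In a terminal node $A$, every split has $G\leq2\log^2n$. By Lemma 2 i), $w(A)\ell^2\leq C\log^2n$. Decompose the variance of the true regression function on $A$ according to $z$. Multiplied by $w(A)$, the between-class part is the population gain of the split on $z$, and the within-class part is at most $Cw(A)\ell^2$. Together with Lemma 1 ii), this shows that $A$ contributes at most $C\log^2n/n$ to the squared $L^2(\mathbb P_*)$ error.

The total is at most $Ch_n^{-s}\log^2n/n=Ch_n^2$. The bound passes to $\mathbb P_\theta$ because $q$ is bounded below, and to forests by convexity. This proves Result 3.1.

For the corollary, fix a fold and condition on its two forests. Put $\widetilde q:=\max(\widehat q,q_*)$, so that $|\widetilde q-q|\leq|\widehat q-q|$. The differences between the summands of $\widehat\mu_{dr}$ and $\widehat\mu_{or}$ are i.i.d. within the fold. Their variance is $\mathcal O(h_n^2)$, and their mean is
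$$\int(\widehat m-m)(1-q/\widetilde q)\,d\mathbb P_\theta=\mathcal O(h_n^2).$$
Chebyshev's inequality completes the proof. ■

### A.4 Averages of local functions

**Lemma 3.** *Fix $0<b<a<1/2$, $\rho\neq0$ and a sequence $1\leq M=n^{o(1)}$. Put $\varepsilon=n^{-a}$ and $D=n^b\log^sn$. Suppose that:*

*i) under $\mathbb Q_\theta$, $\theta\in[1,2]$, the variables $z_1,\ldots,z_n$ are independent Bernoulli, with success probabilities that are affine in $\theta$ and at most $3\varepsilon$;*

*ii) the sets $\mathcal N_k\subseteq\{1,\ldots,n\}$ have at most $D$ elements, and $l\in\mathcal N_k$ if and only if $k\in\mathcal N_l$;*

*iii) $X=n^{-1}\sum_k\psi_k$, where $\psi_k$ is a function of $(z_l)_{l\in\mathcal N_k}$, not involving $\theta$, with $|\psi_k|\leq M$.*

*Then, for every $\eta_n\to0$, uniformly over all such arrays and all real $\alpha$,*
$$\int_1^2\mathbb Q_\theta\left(|X-\alpha-\rho\varepsilon/\theta|\leq\eta_n\varepsilon\right)d\theta\longrightarrow0.$$

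*Proof. Step 1: reduction to bounded degree.* Write $z_I:=\prod_{l\in I}z_l$. By inclusion-exclusion,
$$\psi_k=\sum_{I\subseteq\mathcal N_k}c_{k,I}z_I,\qquad|c_{k,I}|\leq2^{|I|}M.$$
Choose an integer $J$ with $(J+1)(a-b)>1$. Let $\widetilde X$ be obtained from $X$ by deleting the terms with $|I|>J$. The two agree unless some $\mathcal N_k$ contains more than $J$ successes. Thus
$$\mathbb Q_\theta(X\neq\widetilde X)\leq n(3\varepsilon D)^{J+1}\longrightarrow0.$$

*Step 2: the mean misses the target.* The expectation $\mathbb E_\theta\widetilde X$ is a polynomial in $\theta$ of degree at most $J$. Hence
$$H(\theta):=\theta\,(\mathbb E_\theta\widetilde X-\alpha)/\varepsilon-\rho$$
is a polynomial of degree at most $J+1$ with $H(0)=-\rho$. Factor it as $H(\theta)=-\rho\prod_i(1-\theta/\zeta_i)$, where the $\zeta_i$ are its complex roots.

Fix $\delta\in(0,1)$, and call $\theta\in[1,2]$ exceptional if it lies within $\delta$ of a root. The exceptional set has measure at most $2(J+1)\delta$. For any other $\theta$, a factor has modulus at least $1/2$ if $|\zeta_i|\geq4$, and at least $\delta/4$ otherwise. Therefore
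$$|\mathbb E_\theta\widetilde X-\alpha-\rho\varepsilon/\theta|=\frac{\varepsilon|H(\theta)|}\theta\geq\frac{|\rho|}2\left(\frac\delta4\right)^{J+1}\varepsilon.\tag{7}$$

*Step 3: cumulants.* We claim that, for each $j\geq2$, the $j$th cumulant satisfies
$$|\operatorname{cum}_j(\widetilde X)|\leq C_j\,n\,(MD/n)^j,\tag{8}$$
where $C_j$ depends only on $j$ and $J$.

Expand the cumulant by multilinearity over the pairs $(k_1,I_1),\ldots,(k_j,I_j)$. By independence, the joint cumulant of $z_{I_1},\ldots,z_{I_j}$ vanishes unless the intersection graph of $I_1,\ldots,I_j$ is connected. By the formula expressing cumulants through moments, its absolute value is at most $C_j(3\varepsilon)^{|I_1\cup\cdots\cup I_j|}$.

At the cost of a factor $j!$, we may assume that each $I_i$ with $i\geq2$ meets the union $W$ of its predecessors. Given these predecessors, $|W|\leq jJ$, so ii) leaves at most $jJD$ choices for $k_i$. For each choice, since $\varepsilon D\to0$,
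$$\sum_{I\subseteq\mathcal N_{k_i}}(3\varepsilon)^{|I\setminus W|}\leq2^{jJ}(1+3\varepsilon)^D\leq2^{jJ+1}.$$
Similarly, the sum over $(k_1,I_1)$ is at most $2n$. Multiplying these bounds by the coefficient bound $(2^JM/n)^j$ proves (8).

*Step 4: conclusion.* Take any sequence of arrays, of values $\alpha_n$ and of non-exceptional values $\theta_n$. We show that
$$\mathbb Q_{\theta_n}\left(|\widetilde X-\alpha_n-\rho\varepsilon/\theta_n|\leq\eta_n\varepsilon\right)\longrightarrow0.\tag{9}$$
Let $d_n$ be the standard deviation of $\widetilde X$. By passing to subsequences, we may assume that either $d_n/\varepsilon\to0$ or $d_n/\varepsilon$ is bounded away from zero. In the first case, (9) follows from (7) and Chebyshev's inequality.

In the second case, we use Theorem 1 of Janson (1988). It states that random variables with mean 0 and variance 1 converge in distribution to $\mathcal N(0,1)$ if, for some fixed $j_0$, their cumulants of every order $j\geq j_0$ tend to zero. By (8), the $j$th cumulant of $(\widetilde X-\mathbb E\widetilde X)/d_n$ is at most
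$$n^{1-j(1-a-b)+o(1)}$$
in absolute value. This tends to zero for every $j>1/(1-a-b)$, so the standardized variable is asymptotically normal. The interval in (9) has length $o(d_n)$, and (9) follows.

The upper limit of the integral in the lemma is thus at most $2(J+1)\delta$, uniformly over the arrays. Let $\delta\to0$. ■

### A.5 Proof of Result 4.1

Choose $b\in(2/(s+2),a)$, and put $v:=n^{b-1}$. Define
$$\mathcal N_k:=\Big\{l\in S:\ \prod_{j=1}^s|u_{lj}-u_{kj}|\leq v\Big\}.$$
This relation is symmetric, and $k\in\mathcal N_k$. Given $\mathbf u_k$, the other units belong to $\mathcal N_k$ independently, each with probability at most $Cv\log^{s-1}(1/v)$. By a Chernoff bound, $\max_k|\mathcal N_k|\leq D:=n^b\log^sn$ with probability at least $1-1/n$.

Consider *restricted trees*, grown with the same randomization as the original ones, but with $z$ removed from the candidates in nodes of volume greater than $v$. Let $X$ be the estimator computed from them. By Proposition 3.1, $X=\widehat\mu$ with probability at least $1-1/n$.

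Follow unit $k$ down a restricted tree, up to the first node $A$ that is terminal or has volume at most $v$. All decisions so far depend on $D_0$ only. If the volume of $A$ exceeds $v$, then $A$ is terminal, and $D_0$ determines its members. Otherwise, every sampled unit in $A$ belongs to $\mathcal N_k$. The rest of the branch is then determined by $D_0$ and $(z_l)_{l\in\mathcal N_k}$. Since $\mathcal N_k$ is the same for all trees, the $k$th summand of $X$ is a function of these variables alone.

The law of $D_0$ does not depend on $\theta$. Given $D_0$, the $z_k$ are independent, with the success probabilities (1). Lemma 3 therefore applies conditionally on $D_0$, uniformly on the event $\max_k|\mathcal N_k|\leq D$.

Finally, $\mathbb V(\mu)\leq1/n$. By (4), uniformly in $\theta$,
$$\mu=\alpha+\rho\varepsilon/\theta+\mathcal O_{\mathbb P}(\varepsilon^2+n^{-1/2}).$$
The remainder is $o_{\mathbb P}(\varepsilon)$ because $a<1/2$. It can be absorbed by replacing $\eta_n$ with a sequence that tends to zero more slowly. Integrating over $D_0$ gives (5). ■

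### A.6 Proof of Result 4.2

Choose $b\in(2/(s+2),a/2)$, and define $v$, $\mathcal N_k$ and $D$ as in Section A.5. The proof of Lemma 1 applies equally to a box intersected with one level. Each level has conditional probability at most $1/L$. Hence (6) holds for every level, with $1/L$ in place of $\varepsilon$. Before any indicator has been used, the continuous splits have the same gains as under the reference law.

As in Section A.2, no indicator is therefore used at a node of volume greater than $v$, except with probability at most $1/n$. Outside this event, $\widehat\mu$ equals an estimator $X$ whose $k$th summand depends only on $D_0$ and on the levels of the units in $\mathcal N_k$.

Now draw $\omega$ uniformly from $\{-1,1\}^L$. The joint law of $D_0$ and of the indices $i$ of all units does not depend on $(\omega,\varsigma)$. If $|\mathcal N_k|\leq D$, the units of $\mathcal N_k$ have distinct indices except with probability at most $D^2/L$. When the indices are distinct, averaging over $\omega$ makes the signs $t$ of these units independent and uniform, for either value of $\varsigma$. Writing $\overline{\mathbb E}_\varsigma$ for the expectation averaged over $\omega$, we obtain
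$$|\overline{\mathbb E}_{1}\widehat\mu-\overline{\mathbb E}_{-1}\widehat\mu|\leq CM_n\left(\frac{D^2}L+\frac1n\right)\longrightarrow0.$$
On the other hand,
$$\mathbb E_{\omega,\varsigma}(\mu)=\mathbb E\,m_0(\mathbf u)+\varsigma\sigma^2\,\mathbb P(r=0)/2.$$
The two averaged biases thus differ by $\sigma^2\mathbb P(r=0)+o(1)$, which proves the result. ■

### A.7 Proof of Corollary 5.1

The first claim is (5) with $\eta_n=1.96\,n^{a-(1-\delta)/2}$.

Under simple random sampling, each variance estimator mentioned is at most $1/n$ times the sample variance of some pseudo-values. These are bounded for the naive estimator and for $\widehat\mu_{dr}$. For the linearized and cross-validated estimators, they are bounded by one plus the largest ratio of nonrespondents to training respondents in a terminal node.

Let $A$ be such a node. Lemma 1 i) gives $w(A)\leq C(\#A+\log n)$. Applied to the whole sample, and since $q$ is bounded below, it also shows that $A$ contains at most $C\{w(A)+\log n\}$ nonrespondents. As $\#A\geq1$, the ratio is at most $C\log n$. If bootstrap copies are counted only once, it is at most $C\log^2n$, because all multiplicities are below $\log n$ with probability tending to one. In all cases, $\widehat V\leq Cn^{-1}\log^4n$ with probability tending to one, uniformly in $\theta$. ■

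### A.8 Proof of Result 6.1

*Step 1: gains in Example 2.1.* Let $A=R\times\{0,1\}$. Consider the conditional mean of the label given $\mathbf x\in A$ and $u_j=t$, as a function of $t$.

For a response tree, its derivative is an average of $q_0(1-q_0)/s$. For an outcome tree, $\mathbf u$ has density proportional to $q_0$, and the derivative is
$$\frac1{2s}+\frac1s\operatorname{Cov}(m_0,1-q_0\mid\mathbf x\in A,\ u_j=t).$$
The covariance is at most $1/32$ in absolute value, since $m_0$ and $q_0$ have ranges of length at most $1/2$ and $1/4$. In both cases, the derivative lies in $[1/(6s),1/s]$, and the density of $u_j$ in $A$ varies by a factor of at most 2. Hence there are absolute constants $c_1,C_1>0$ such that a split of side $j$ in proportions $\tau$ and $1-\tau$ satisfies
$$c_1\leq\frac{s^2G}{w(A)\tau(1-\tau)\ell_j^2}\leq C_1.\tag{10}$$

Put $\kappa:=c_1/(16C_1)$ and $C_0:=\kappa^{-5}$. Since $a>C_0/s$, we can choose $b<a$ with
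$$2b>a+C_0/s.\tag{11}$$
Let $v:=n^{b-1}$ and $\ell_0:=n^{-b/2}\log n$. Condition on data and resamples in the event of Lemma 1. Fix a unit $k$ and a tree.

*Step 2: splits of regular nodes.* Call a node $A=R\times\{0,1\}$ regular if its volume exceeds $v$, all its sides are at least $\ell_0$, and $\#A\geq5n_0$. As $p_0\geq2$, there is at least one continuous candidate. The midpoint split on any such candidate gives each child at least a quarter of the mass, so it is admissible by Lemma 1 i). By (10), its population gain is at least
$$c\,w(A)\ell_0^2\geq c\log^2n.$$
By Lemma 1 iii), the selected split has at least a quarter of the population gain of each of these midpoint splits. It cannot be the split on $z$, whose population gain is at most $3\varepsilon w(A)=o\{w(A)\ell_0^2\}$.

Suppose the selected split divides side $i$ in proportions $\tau$ and $1-\tau$. By (10),
$$\tau(1-\tau)\ell_i^2\geq\kappa\ell_j^2\quad\text{for every continuous candidate }j.$$
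Taking $j=i$ shows that $\tau$ and $1-\tau$ are both at least $\kappa$. It follows that both new sides are at least $\kappa\ell_j$, for every continuous candidate $j$.

Let $\Phi:=\sum_{j=1}^s\ell_j^{-4}$. Passing to either child increases $\Phi$ by at most $\kappa^{-4}\min_j\ell_j^{-4}$, where the minimum is over the continuous candidates. These form a nonempty exchangeable random subset of $\{1,\ldots,s\}$. The conditional expected increase is therefore at most $\kappa^{-4}\Phi/s$.

*Step 3: short sides are unlikely.* Follow unit $k$ until it reaches a node that is terminal or not regular. Each step multiplies the volume by at most $1-\kappa$, so there are at most $1+\kappa^{-1}\log n$ steps. The final value of $\Phi$ has expectation at most
$$s\,(1+\kappa^{-4}/s)^{1+\kappa^{-1}\log n}\leq Cn^{C_0/s}.$$
By Markov's inequality and (11), the final node has a side shorter than $\ell_0$ with probability at most
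$$C\ell_0^4\,n^{C_0/s}=o(\varepsilon).$$

Otherwise, the final node $A$ is terminal, or has volume at most $v$, or has volume greater than $v$ and $\#A<5n_0$. In the last case, it contains at most $C\{\varepsilon w(A)+\log n\}=o(\#A)$ units with $z=1$. This is fewer than $n_0$, so no split on $z$ is admissible in $A$ or below it. In all three cases, the tree and its restricted version from Section A.5 give the same prediction at $\mathbf x_k$.

*Step 4: conclusion.* Let $\widehat\mu$ be either $\widehat\mu_{rf}$ or $\widehat\mu_{dr}$, and let $X$ be its version based on restricted trees. Each summand is a Lipschitz function of the forest predictions, which are averages of tree predictions in $[0,1]$. Step 3 therefore gives
$$\mathbb E_\theta|\widehat\mu-X|=o(\varepsilon)+\mathcal O(1/n)=o(\varepsilon),$$
uniformly in $\theta$. The argument of Section A.5 proves (5) for $X$ whatever the value of $p_0$, since Proposition 3.1 was used there only to compare $X$ with $\widehat\mu$. Hence (5) holds for $\widehat\mu$. ■
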